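# A universal class of facets for the equicut polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equicuts of a graph are the cuts whose shores differ in size by at most one, and the convex hull of their incidence vectors is the equicut polytope. De Souza and Laurent found a facet of this polytope whose support consists of a suspended tree and a disjoint triangle. We replace the triangle by a planar system of weighted triangles and show that the resulting facets are universal. For every rational polytope $P$ of positive dimension there is an odd $n$ and a linear map that turns inequalities for $P$ into inequalities with planar support for the equicut polytope of $K_n$, preserving validity and the facet property in both directions. The map is computable in polynomial time if $P$ is given as the convex hull of the integer points accepted by a nondeterministic circuit, together with an affine basis among these points. It follows that, up to projective equivalence, the face figures of equicut polytopes of planar graphs are exactly the rational polytopes, and that the same holds for cut polytopes of complete graphs. Finally, we show that recognizing facets is $D^p$-complete for both families.

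## 1. Introduction

For a graph $G=(V,E)$ and $U\subseteq V$, the *cut* $\delta(U)$ consists of the edges with exactly one end in $U$. It is an *equicut* if $|U|$ and $|V\setminus U|$ differ by at most one. We write $\mathcal P_C(G)$ and $\mathcal P_{EC}(G)$ for the *cut polytope* and the *equicut polytope*, the convex hulls of the incidence vectors of the cuts and of the equicuts. The *support* of an inequality is the graph formed by the edges with a nonzero coefficient.

The facial study of $\mathcal P_{EC}(G)$ goes back to Conforti, Rao and Sassano [7]. Deza, Fukuda and Laurent [10] proved that each homogeneous facet of $\mathcal P_C(K_n)$ reappears as a facet of the equicut polytope of a larger complete graph. De Souza and Laurent [9] constructed facets that behave quite differently from those of the cut polytope. Some have elaborate planar supports, whereas bounds and cycle inequalities describe the cut polytope of a planar graph [2]. Others have a support with two components, a suspended tree and a copy of $K_3$ or $K_5$. They suggested that the latter facets begin an infinite family.

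This raises the question of how varied the facets with a planar or disconnected support can be. We show that those with both properties already contain a copy of the facet structure of every rational polytope. Our main results are the following.

* Let $P$ be a rational polytope of positive dimension. For some odd $n$ there is a linear map $\Lambda$ from inequalities for $P$ to inequalities supported on one planar subgraph of $K_n$, such that an inequality is valid (facet defining) for $P$ if and only if its image is valid (facet defining) for $\mathcal P_{EC}(K_n)$. The facets obtained are exactly those containing a certain face. Suppose that $P$ is given by a nondeterministic circuit accepting a set of integer points with convex hull $P$, and by an affine basis among these points. Then $n$ is polynomially bounded and $\Lambda$ is computable in polynomial time. This covers, for instance, the travelling salesman, stable set and knapsack polytopes. The same statements, without planarity, hold for $\mathcal P_C(K_n)$ (Theorem 4.5).
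* Deciding whether an inequality defines a facet of $\mathcal P_{EC}(K_n)$, $n$ odd, is $D^p$-complete, even for planar supports and coefficients in $\{0,\pm1\}$. The problem is also $D^p$-complete for $\mathcal P_C(K_n)$ (Theorem 4.7).

Along the way we obtain facets with all the supports predicted in [9], and facets whose supports have arbitrarily many components.

The closest earlier results concern faces and projections. Billera and Sarangarajan [3] realized every 0/1 polytope as a face of an asymmetric travelling salesman polytope. Nothing of this kind holds for $\mathcal P_C(K_n)$ or its face $\mathcal P_{EC}(K_n)$: any two vertices are adjacent [2], so not even a square is a face. Fiorini, Massar, Patra and Tiwary [12] showed that 0/1 polytopes defined by small circuits are projections of faces of small cut polytopes. This does not transfer facets, since a facet of a projection may come from a face of low dimension.

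As for complexity, Karp and Papadimitriou [14] ruled out a linear description in NP for NP-hard problems unless NP = co-NP. Facet recognition is known to be $D^p$-complete for the clique [17], travelling salesman [16] and knapsack [5] polytopes. We are not aware of such a result for the cut or equicut polytope.

Several ideas in our proofs are borrowed. Suspended trees are due to Boros and Hammer [4]. Their combination with a second component, and the passage from equicut to cut facets, come from [9]. Planar cut problems with weights of both signs are known to become hard in the presence of an external field (Barahona [1]) or a cardinality constraint (Jerrum, see [13]). The link between facets and minimally unsatisfiable formulas is due to Papadimitriou and Wolfe [16].

Section 2 collects preliminary facts. Section 3 introduces the new inequalities and determines which of them define facets. Section 4 shows that the planar ones are universal. The longer proofs are gathered in Section 5, and Section 6 discusses the limits of the results.

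## 2. Preliminary results on equicut and cut polytopes

Throughout, $K_n=(V,E)$ with $n=2p+1$, and $u_0\in V$ is a fixed node. Cuts are written as $\delta(U)$ with $u_0\notin U$, and $\xi$ denotes the incidence vector of $U$. The incidence vector $x$ of $\delta(U)$ satisfies
$$x_{u_0v}=\xi_v,\qquad x_{uv}=\xi_u+\xi_v-2\xi_u\xi_v .$$
This is the covariance map [11]. It identifies the affine functions of $x$ with the multilinear polynomials of degree at most two in $\xi$, which we call *quadratics*. An example is
$$\kappa=p(p+1)-x(E)=(|U|-p)(|U|-p-1),$$
which is $0$ on equicuts and at least $2$ on all other cuts. We identify sets with their incidence vectors, and true and false with $1$ and $0$.

Let $T$ be a tree not containing $u_0$, with node degrees $d_u$. Following [9], we put
$$\omega(T,u_0)x=\sum_{u\in V(T)}(2-d_u)x_{u_0u}+\sum_{e\in E(T)}x_e ,$$
and we call $T$ a *$k$-star* if it has a node $v$ such that every component of $T-v$ has at most $k$ nodes. The support of $\omega(T,u_0)$ is a *suspended tree*. It is planar, and it is a cycle with unit coefficients when $T$ is a path. Let
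$$c=\sum_{v\in V(T)}\xi_v-\sum_{uv\in E(T)}\xi_u\xi_v$$
be the number of components of the subgraph of $T$ induced by $U\cap V(T)$.

**Lemma 2.1** (de Souza and Laurent [9, Lemma 4.1]). *On every cut, $\omega(T,u_0)x=2c$.*

The next lemma records two standard exchange arguments, of the kind used in [2, 9]. Subtrees are always nonempty.

**Lemma 2.2.** *(i) Let $1\le k\le N-2$. A quadratic in $N$ variables that vanishes on all sets of size $k$ or $k+1$ is a multiple of $(\sum_v\xi_v-k)(\sum_v\xi_v-k-1)$.*

*(ii) A quadratic in the variables $\xi_v$, $v\in V(T)$, that vanishes on the node sets of all subtrees of $T$ is a multiple of $c-1$.*

**Proof.** (i) The coefficient of $\xi_v$ is an affine function of the other $N-1$ variables. It vanishes on their sets of size $k$, which span a hyperplane. Hence the coefficient of $\xi_v\xi_w$ does not depend on $w$, and by symmetry it does not depend on $v$. After subtracting a multiple of the stated polynomial we are left with an affine function vanishing on two consecutive layers of the cube, and such a function is zero.

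(ii) Let $u,v$ be nonadjacent, and let $A$ be the set of inner nodes of the path joining them. The sets $A$, $A+u$, $A+v$, $A+u+v$ show that the coefficient of $\xi_u\xi_v$ is zero. If the constant term is $-\beta$, the subtrees with one node give each $\xi_v$ the coefficient $\beta$. Those with two nodes then give each edge of $T$ the coefficient $-\beta$. $\square$

For a polytope $P$ of positive dimension, let $P^*$ be the cone of affine functions on $\operatorname{aff}P$ that are nonnegative on $P$. Its extreme rays correspond to the facets of $P$. The functions in $P^*$ that vanish on a given subset of $P$ form a face of $P^*$.

We call $P$ a *quotient*, or *face figure*, of a polytope $R$ if $P^*$ is linearly isomorphic to a face of $R^*$ (see [18]). In that case the face lattice of $P$ is isomorphic to the lattice of faces of $R$ containing some fixed face, and facets correspond to facets.

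For a family $Y$ of subsets of a finite set $I$, we put
$$\mathcal C(Y)=\{(a,\beta)\in\mathbb R^I\times\mathbb R:\ a\ge0,\ \beta\ge0,\ a(D)\ge\beta\text{ for all }D\in Y\}.$$

Finally, a *3-CNF formula* has at most three literals per clause. We use the following crossover.

**Lemma 2.3** (Lichtenstein [15]). *There is a 3-CNF formula whose variable–clause incidence graph can be drawn in a disc without crossings, with four variables $u,v,u',v'$ on the boundary in this order, such that an assignment to these four variables extends to a satisfying assignment if and only if $u=u'$ and $v=v'$.*

## 3. Tree-and-triangle inequalities

All inequalities in this section use the following setting.

**Setting (S).** We are given integers $1\le\tau\le m$ and $p\ge 2m+4$. The nodes of $K_{2p+1}$ are partitioned into $\{u_0\}$, $V(T)$, $W$ and $V'$. Here $|W|=m$, and $T$ is a tree on $p+1-\tau$ nodes that is not an $(m+1)$-star.

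If $p\ge3m+4$, we may take $T$ to be a path. Since $|V'|=p-1-m+\tau$, sets $A\subseteq V(T)$ and $S\subseteq W$ can be completed by nodes of $V'$ to a shore $U$ of an equicut exactly when
$$m-\tau+1\le |A|+|S|\le p+1. \tag{1}$$
In particular, if $U$ avoids the tree, then it misses fewer than $\tau$ nodes of $W$. This is how the two parts of the support will communicate.

**Definition 3.1.** A *2-formula* $F$ consists of a set $X$ of Boolean variables and a set of clauses, each on two distinct variables, with no two clauses on the same pair. It is *planar* if these pairs form a planar graph on $X$.

The *cost* of an assignment is the number of false variables plus the number of false clauses. The minimum cost is denoted by $\tau(F)$. A set $D$ of clauses is *improving* if $\tau(F-D)<\tau(F)$, where $F-D$ keeps all the variables. We write $\mathcal C(F)$ for the cone $\mathcal C(Y)$ of the family $Y$ of improving sets.

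Let $F$ be a 2-formula with $\tau=\tau(F)\ge1$. Let $W$ consist of $X$ and of one new node for each clause $t$. We write $z_t$ for the coordinate of $\xi$ at this new node. For $t=(\ell\vee\ell')$ we put
$$Q_t=\ell\ell'+z_t(1-\ell-\ell').$$
Thus $Q_t=1$ if $\ell=\ell'\ne z_t$, and $Q_t=0$ otherwise.

Let $\Delta_t$ be the triangle on the two variables of $t$ and its new node. With brackets denoting indicators,
$$2Q_t=2-[\ell\ne\ell']-[\ell=z_t]-[\ell'=z_t],$$
and each bracket equals $x_e$ or $1-x_e$ for an edge $e$ of $\Delta_t$. So $2Q_t\ge0$ is one of the four triangle inequalities on $\Delta_t$. The triangles $\Delta_t$ are edge-disjoint.

**Definition 3.2.** In Setting (S) for this $W$ and $\tau$, the *tree-and-triangle inequality* with real parameters $(a,\beta)$ is
$$\beta(c-1)+\sum_t a_tQ_t\ge0 . \tag{2}$$
Its *cut version* is
$$\beta\left(c-1+\tfrac12\kappa\right)+\sum_t a_tQ_t\ge0 . \tag{3}$$

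Here $c$ stands for $\frac12\omega(T,u_0)x$. The support of (2) lies in the node-disjoint union of the suspended tree and $\bigcup_t\Delta_t$. This graph is planar whenever $F$ is planar.

**Proposition 3.3.** *The following are equivalent: (2) is valid for $\mathcal P_{EC}(K_n)$; (3) is valid for $\mathcal P_C(K_n)$; $(a,\beta)\in\mathcal C(F)$.*

**Proof.** For $S\subseteq W$ let $D(S)=\{t:Q_t(S)=1\}$. We make two observations.

First, a false clause outside $D(S)$ has $z_t=0$. Hence $\tau(F-D(S))\le|W\setminus S|$.

Second, given a set $D$ of clauses, take an optimal assignment for $F-D$, and put $z_t=0$ exactly for the false clauses outside $D$. This gives a set $S_D$ with
$$D(S_D)\subseteq D,\qquad |W\setminus S_D|=\tau(F-D).$$

Let $(a,\beta)\in\mathcal C(F)$. If $c\ge1$ or $\kappa\ge2$, all terms of (3) are nonnegative. Otherwise $\delta(U)$ is an equicut and $U$ avoids $T$. By (1) and the first observation, $D(U\cap W)$ is improving, so (3) holds. Validity of (3) implies that of (2), since the two agree on equicuts.

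Now let (2) be valid. By (1), a set $A$ of $m+2$ tree nodes can be combined with any $S$. For each $t$ there is an $S$ with $D(S)=\{t\}$. Combining it with a subtree gives $a_t\ge0$. Next, remove a non-leaf node from a subtree with $m+3$ nodes and combine the result with $S_\emptyset$. Here $c\ge2$ and all $Q_t$ vanish, so $\beta\ge0$. Finally, if $D$ is improving, then $A=\emptyset$ and $S_D$ satisfy (1), so $a(D)\ge a(D(S_D))\ge\beta$. $\square$

The main result of this section, proved in Section 5, says that no further conditions are needed to obtain facets.

**Theorem 3.4.** *Let $G$ be a spanning subgraph of $K_n$, possibly $K_n$ itself, containing the suspended tree and all the triangles $\Delta_t$. The left-hand side of (2) defines a linear isomorphism from $\mathcal C(F)$ onto a face of $\mathcal P_{EC}(G)^*$. The left-hand side of (3) defines one from $\mathcal C(F)$ onto a face of $\mathcal P_C(K_n)^*$.*

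*In particular, each of the two inequalities is facet defining if and only if $(a,\beta)$ spans an extreme ray of $\mathcal C(F)$.*

As an illustration, let $H$ be a graph with at least one edge, and let $F$ have the clause $\neg u\vee\neg v$ for each edge $uv$. Then $\tau(F)$ is the vertex cover number of $H$, and $2Q_e=2-x(\Delta_e)$. Recall that $H$ is *$\alpha$-critical* if the deletion of any edge lowers its vertex cover number.

**Corollary 3.5.** *In Setting (S) for this formula, the valid inequality*
$$\omega(T,u_0)x-\sum_{e\in E(H)}x(\Delta_e)\ge 2-2|E(H)|$$
*defines a facet of $\mathcal P_{EC}(K_n)$ if and only if $H$ is $\alpha$-critical.*

**Proof.** This is twice (2) with all parameters equal to $1$. The constraints of $\mathcal C(F)$ that are tight at this point are the $a_e\ge\beta$ for which $\{e\}$ is improving. They determine a ray exactly when every edge occurs. $\square$

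For $H=K_2$ this is inequality (10) of [9], which is proved there under weaker assumptions on $p$ and $T$. When $H$ is a matching with $k$ edges, the support has $k+1$ components. The role of critical graphs parallels Chvátal's result for the stable set polytope [6].

The same method gives the supports predicted in [9, Section 6], where each node removed from the tree is paid for by two more nodes in a complete graph. The proof is also in Section 5.

**Theorem 3.6.** *Let $k\ge1$, and assume Setting (S) with $m=2k+1$ and $\tau=k$. Then*
$$\omega(T,u_0)x-x(E(W))\ge2-k(k+1)$$
*defines a facet of $\mathcal P_{EC}(K_n)$, where $E(W)$ is the set of all edges within $W$.*

## 4. Universality of the planar tree-and-triangle inequalities

By Theorem 3.4, it remains to find out which cones occur as faces of $\mathcal C(F)$ for planar $F$. We say that a 3-CNF formula $\Psi$ with designated variables $y_1,\dots,y_d$ *defines* $Y\subseteq\{0,1\}^d$ if $Y$ is the projection of its set of satisfying assignments on these variables. The following theorem is proved in Section 5.

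**Theorem 4.1.** *Let $\Psi$ define a nonempty set $Y$ with $0\notin Y$. In polynomial time one can compute a planar 2-formula $F$ with distinguished clauses $o_1,\dots,o_d$, and the number $\tau(F)\ge1$, such that:*

*(i) $\{t\}$ is improving for every clause $t$ that is not distinguished;*

*(ii) $\{o_i:i\in D\}$ is improving if and only if $D$ contains a member of $Y$.*

Property (i) forces the weights of the auxiliary triangles, so that no lifting coefficients have to be computed. Given $(a,\beta)\in\mathbb R^d\times\mathbb R$, consider
$$\beta\Big(c-1+\sum_{t\text{ not distinguished}}Q_t\Big)+\sum_{i=1}^d a_iQ_{o_i}\ge0. \tag{4}$$
From now on $p=3m+4$ and $T$ is a path.

**Corollary 4.2.** *Let $G$ be as in Theorem 3.4. Inequality (4) is valid for $\mathcal P_{EC}(G)$ if and only if $(a,\beta)\in\mathcal C(Y)$, and its left-hand side maps $\mathcal C(Y)$ isomorphically onto a face of $\mathcal P_{EC}(G)^*$. For $\beta>0$, it defines a facet if and only if $a^Ty\ge\beta$ defines a facet of $\operatorname{conv}Y+\mathbb R^d_+$. The same statements hold for the cut version of (4) and $\mathcal P_C(K_n)$.*

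**Proof.** By (i), the equations $a_t=\beta$ for the non-distinguished clauses define a face of $\mathcal C(F)$. Given these equations and nonnegativity, an improving set containing a non-distinguished clause imposes no condition. By (ii), the face is therefore a copy of $\mathcal C(Y)$. Now apply Proposition 3.3 and Theorem 3.4.

The cone $\mathcal C(Y)$ is the part $\beta\ge0$ of the cone of valid inequalities for the full-dimensional polyhedron $\operatorname{conv}Y+\mathbb R^d_+$. Its extreme rays with $\beta>0$ are thus the facets with positive right-hand side. $\square$

We now pass from covering inequalities to arbitrary polytopes.

**Definition 4.3.** A *presentation* of a polytope $P\subseteq\mathbb R^d$ of dimension $k\ge1$ consists of:

(i) a Boolean circuit $\Gamma(q,\eta)$, where $q$ is the binary encoding of an integer vector and $\eta$ is a string of witness bits, such that $P$ is the convex hull of $L(\Gamma)=\{q:\Gamma(q,\eta)=1\text{ for some }\eta\}$;

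(ii) affinely independent points $q_0,\dots,q_k\in L(\Gamma)$.

After scaling, every rational polytope of positive dimension has a presentation. The travelling salesman, stable set and knapsack polytopes have presentations of polynomial size. The next lemma uses the familiar device of repeated doubling; compare [8].

**Lemma 4.4.** *From a presentation of $P$ one can compute in polynomial time a 3-CNF formula defining a nonempty set $Y$ with $0\notin Y$, and an injective linear map $f\mapsto(a(f),\beta(f))$ on the affine functions on $\operatorname{aff}P$, with the following properties. The image of $f$ lies in $\mathcal C(Y)$ if and only if $f\in P^*$, and the image of $P^*$ is a face of $\mathcal C(Y)$.*

**Proof.** Multiply the barycentric coordinates with respect to $q_0,\dots,q_k$ by the absolute value of a nonzero maximal minor of the matrix with columns $(1,q_j)$. By Cramer's rule, this assigns to each $q\in L(\Gamma)$ an integer vector $\lambda(q)\in\mathbb Z^{k+1}$, computable in polynomial time. Choose a polynomially bounded $B\ge1$ with $|\lambda_j(q)|<2^B$ for all $j$ and $q$.

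Take as ground set the triples $(j,i,s)$ with $0\le j\le k$, $0\le i\le B$ and $s\in\{1,2,3\}$. The *profile* of a set $D$ of triples is the vector whose $j$th entry is $\sum_{(j,i,s)\in D}2^i$. Let $Y$ consist of the sets with profile $2^B\mathbf 1$ or $2^B\mathbf 1+\lambda(q)$ for some $q\in L(\Gamma)$. Each of these vectors is a profile, and none is zero. Given $q$ and $\eta$, a circuit of polynomial size verifies membership in $Y$. Encoding its gates by clauses gives the formula.

Consider the face of $\mathcal C(Y)$ on which $a(D)=\beta$ for all $D$ with profile $2^B\mathbf 1$. For each $j$, the entry $2^B$ can be produced by one triple of level $B$. For any $i<B$, it can also be produced by two triples of level $i$ and one of each level $i+1,\dots,B-1$. Comparing these choices shows that $a_{j,i,s}$ does not depend on $s$ and doubles from each level to the next. So the equations of the face say precisely that
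$$a_{j,i,s}=2^i\gamma_j,\qquad \beta=2^B\sum_j\gamma_j \tag{5}$$
for some $\gamma\in\mathbb R^{k+1}$.

Define the map by (5) with $\gamma_j=f(q_j)$. The remaining constraints of $\mathcal C(Y)$ are $\gamma\ge0$ and $\sum_j\lambda_j(q)\gamma_j\ge0$ for $q\in L(\Gamma)$. The last sum is a positive multiple of $f(q)$, and each $q_j$ lies in $L(\Gamma)$. Hence these constraints say that $f\in P^*$. $\square$

We can now state the main theorem.

**Theorem 4.5.** *From a presentation of a polytope $P$ one can compute in polynomial time an odd $n$, a connected planar spanning subgraph $G$ of $K_n$, and linear maps $\Lambda$ and $\Lambda'$ with the following properties. For every affine function $f$ on $\operatorname{aff}P$, the functions $\Lambda f$ and $\Lambda'f$ are affine in $x$, and $\Lambda f$ is supported on $G$. Moreover:*

*(i) The inequality $f\ge0$ is valid (facet defining) for $P$ if and only if $\Lambda f\ge0$ is valid (facet defining) for $\mathcal P_{EC}(K_n)$.*

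*(ii) The map $\Lambda$ takes $P^*$ isomorphically onto a face of $\mathcal P_{EC}(K_n)^*$.*

*(iii) Statements (i) and (ii) also hold for $\Lambda$ and $\mathcal P_{EC}(G)$, and for $\Lambda'$ and $\mathcal P_C(K_n)$.*

**Proof.** Apply Lemma 4.4 and then Theorem 4.1. Let $\Lambda f$ be the left-hand side of (4) for $(a(f),\beta(f))$, and let $\Lambda'f=\Lambda f+\frac12\beta(f)\kappa$. Let $G$ be any connected planar graph on $V$ that contains the suspended tree and the triangles. The claims follow from Corollary 4.2, because a face of a face is a face. $\square$

**Corollary 4.6.** *For a polytope $P$ of positive dimension, the following are equivalent:*

*(i) $P$ is projectively equivalent to a rational polytope;*

*(ii) $P$ is a quotient of the equicut polytope of a planar graph;*

*(iii) $P$ is a quotient of the equicut polytope of a complete graph;*

*(iv) $P$ is a quotient of the cut polytope of a complete graph.*

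**Proof.** Condition (i) says that $P^*$ is linearly isomorphic to a rational cone. Each of the other conditions implies this, and Theorem 4.5 gives the converses. $\square$

Recall that $D^p$ is the class of intersections of a language in NP with a language in co-NP.

**Theorem 4.7.** *Deciding whether a given inequality defines a facet is $D^p$-complete in each of the following cases, with $n$ odd:*

*(i) for $\mathcal P_{EC}(K_n)$, even if the support is planar and all coefficients of the variables are in $\{0,\pm1\}$;*

*(ii) for $\mathcal P_{EC}(G)$, where $G$ is a planar graph on $n$ nodes, with the same restriction on the coefficients;*

*(iii) for $\mathcal P_C(K_n)$, even for inequalities $a^Tx\le a_0$ with $a\in\{0,1,2\}^E$.*

**Proof.** Validity is in co-NP. The dimensions of the three polytopes are known [2, 7]. Given validity, the facet property is certified by sufficiently many affinely independent tight vertices and one vertex that is not tight. So the problems lie in $D^p$.

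Deciding whether a formula $\Psi_1$ is satisfiable and a formula $\Psi_2$ is unsatisfiable is $D^p$-complete [17]. Take $\Psi_1,\Psi_2$ on disjoint variables. Write a 3-CNF formula expressing that exactly one of $y_1,y_2,y_3$ is true, that $y_1$ implies $\Psi_1$, and that $y_2$ implies $\Psi_2$. The set $Y$ it defines contains the unit vector $e_3$. For $i=1,2$, it contains $e_i$ exactly when $\Psi_i$ is satisfiable.

The inequality $y_1+y_3\ge1$ is valid for $\operatorname{conv}Y+\mathbb R_+^3$ if and only if $e_2\notin Y$. In that case it defines a facet if $e_1\in Y$. Otherwise it is the sum of the valid inequalities $y_1\ge0$ and $y_3\ge1$. Now apply Corollary 4.2 with $a=(1,0,1)$ and $\beta=1$. After multiplication by $2$, inequality (4) has coefficients in $\{0,\pm1\}$, and its cut version has coefficients in $\{0,-1,-2\}$. $\square$

## 5. Proofs

The proofs of Theorems 3.4 and 3.6 rest on a lemma that separates the tree from $W$.

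**Lemma 5.1.** *Assume Setting (S). Let $Z$ be a family of subsets of $W$ that affinely spans $\mathbb R^W$, is closed under complementation, and contains a set of size $m-\tau$. Let $\pi$ be a quadratic that vanishes on all equicuts with $c=1$ and $U\cap W\in Z$. Then*
$$\pi=\mu\kappa+\beta(c-1)+g,$$
*where $\mu,\beta$ are scalars and $g$ is a quadratic in the variables of $W$ that vanishes on $Z$.*

**Proof.** Let $\mathcal A$ be the family of node sets of subtrees with $m+2$ or $m+3$ nodes. For each $v\in V(T)$, some component of $T-v$ has at least $m+2$ nodes. It contains a subtree $A$ with $m+2$ nodes, one of them adjacent to $v$. Both $A$ and $A+v$ belong to $\mathcal A$. Hence $\mathcal A$ affinely spans $\mathbb R^{V(T)}$.

(a) Let $(A,S)\in\mathcal A\times Z$ and $k=p-|A|-|S|$. Then
$$1\le p-2m-3\le k\le p-m-2\le|V'|-2 .$$
With $A$ and $S$ fixed, $\pi$ is a quadratic on $V'$ that vanishes on all sets of size $k$ or $k+1$. By Lemma 2.2(i), all products of two variables of $V'$ have the same coefficient in $\pi$. Subtracting a multiple $\mu\kappa$, we may assume that this coefficient is zero. The same lemma now shows that, for every $(A,S)\in\mathcal A\times Z$, the restriction of $\pi$ to $V'$ is identically zero.

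(b) For $v\in V'$, the coefficient of $\xi_v$ is an affine function of $(A,S)$. It vanishes on the affinely spanning set $\mathcal A\times Z$, so it is zero. Thus $\pi$ does not involve $V'$.

(c) Let $M$ be the matrix of the coefficients of $\xi_u\xi_w$, for $u\in V(T)$ and $w\in W$. Since $\pi$ vanishes on $\mathcal A\times Z$, we have $(A-A')^TM(S-S')=0$ for all $A,A'\in\mathcal A$ and $S,S'\in Z$. Hence $M=0$ and $\pi=h(A)+g(S)$. The function $g$ is constant on $Z$, and we move this constant into $h$.

(d) The family $Z$ contains sets of sizes $m-\tau$ and $\tau$. By (1), $h$ vanishes on every subtree whose size lies in $[1,\,p+1-m+\tau]$ or in $[m-2\tau+1,\,p+1-\tau]$. These intervals cover all sizes from $1$ to $|V(T)|$. By Lemma 2.2(ii), $h$ is a multiple of $c-1$. $\square$

**Proof of Theorem 3.4.** Let $Z=\{S\subseteq W: Q_t(S)=0\text{ for all }t\}$. This family is closed under complementation. It contains the set $S_\emptyset$ from the proof of Proposition 3.3, which has size $m-\tau$.

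(a) We show that a quadratic $g$ on $W$ that vanishes on $Z$ is a linear combination of the $Q_t$. Call a clause $t=(\ell\vee\ell')$ *open* under an assignment to $X$ if $\ell\ne\ell'$. Every assignment extends to members of $Z$: the value $z_t$ is arbitrary if $t$ is open, and is forced otherwise.

Two distinct clauses lie on different pairs of variables, so they can be open simultaneously. Hence $g$ has no term $z_tz_{t'}$. The coefficient of $z_t$ is then an affine function on $X$ that vanishes whenever $\ell+\ell'=1$, so it equals $a_t(1-\ell-\ell')$ for some $a_t$. Now $g-\sum_ta_tQ_t$ involves only $X$ and vanishes on every assignment, so it is zero.

In particular, no nonzero affine function vanishes on $Z$, and Lemma 5.1 applies.

(b) Call an equicut *basic* if $c=1$ and $U\cap W\in Z$. Let $\mathcal F$ be the face of $\mathcal P_{EC}(G)^*$ formed by the functions that vanish on all basic equicuts. By Lemma 5.1 and (a), each member of $\mathcal F$ agrees on equicuts with the left-hand side of (2) for some $(a,\beta)$. By Proposition 3.3, $(a,\beta)\in\mathcal C(F)$. Conversely, each $(a,\beta)\in\mathcal C(F)$ gives a member of $\mathcal F$.

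The map is injective. Indeed, if the left-hand side of (2) vanishes on all equicuts, then $(a,\beta)$ and $-(a,\beta)$ both lie in $\mathcal C(F)$, and so both are nonnegative.

(c) Let $U_*=V'\cup S_\emptyset$. Then $|U_*|=p-1$, and on $\delta(U_*)$ we have $\kappa=2$, $c=0$ and all $Q_t=0$. Consider the face of $\mathcal P_C(K_n)^*$ formed by the functions that vanish on the basic equicuts and on $\delta(U_*)$. Its members have the form $\mu\kappa+\beta(c-1)+\sum_ta_tQ_t$ with $2\mu=\beta$, which is the form (3). We conclude as in (b). $\square$

**Proof of Theorem 3.6.** With $S=U\cap W$, put $Q=\frac12(|S|-k)(|S|-k-1)$. The inequality is equivalent to $c-1+Q\ge0$. It is valid because $Q\ge0$ always, and because $c=0$ forces $|S|\ge k+2$ by (1).

Apply Lemma 5.1 to the family $Z$ of sets of size $k$ or $k+1$, and then apply Lemma 2.2(i) to $g$. We find that a quadratic vanishing on all tight equicuts has the form $\mu\kappa+\beta(c-1)+aQ$. A tight equicut with $c=0$ and $|S|=k+2$ gives $a=\beta$. Equicuts with $c\ge2$ are not tight, so the inequality defines a facet. $\square$

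For Theorem 4.1 we need gadgets that contain no superfluous clause. In the next lemma the variables of a 2-formula are divided into *terminals* and *inner* variables. The *inner cost* of an assignment is the number of false inner variables plus the number of false clauses.

**Lemma 5.2.** *For every function $\varphi:\{0,1\}^k\to\{0,1\}$ there are a 2-formula with $k$ terminals and an integer $\tau_\varphi$ such that:*

*(i) its graph can be drawn in a disc without crossings, with the terminals on the boundary in a prescribed order, and no clause joins two terminals;*

*(ii) for each assignment $b$ to the terminals, the minimum inner cost is $\tau_\varphi+\varphi(b)$;*

*(iii) each clause is false in an assignment attaining this minimum for some $b$.*

**Proof.** For each $b$ with $\varphi(b)=1$, take the clause on $k$ variables that is false exactly at $b$. Split long clauses into chains of 3-clauses in the usual way. Draw the incidence graph in the disc and remove the crossings by Lemma 2.3. We obtain a 3-CNF formula $\Theta$, drawn without crossings, whose minimum number of false clauses given $b$ is $\varphi(b)$.

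Replace each clause $\ell_1\vee\dots\vee\ell_j$ of $\Theta$, where $j\le3$, by new variables $s_1,\dots,s_j$ with the clauses
$$\neg s_i\vee\ell_i\quad(1\le i\le j),\qquad \neg s_i\vee\neg s_{i'}\quad(1\le i<i'\le j).$$
This is the usual clause gadget for the stable set problem, and it preserves the drawing. Its minimum contribution to the cost is $j-1$ if the clause is true and $j$ otherwise.

For each non-terminal variable $v$ of $\Theta$, add a new variable $\bar v$ and the clause $\neg v\vee\neg\bar v$. The minimum joint contribution of $v$, $\bar v$ and this clause is $1$, whatever the value of $v$. Now (i) and (ii) hold.

Finally, delete clauses as long as (ii) persists with the same $\tau_\varphi$. Deleting any remaining clause $t$ lowers the minimum for some $b$. Restoring $t$ adds at most $1$ to the cost. So an assignment attaining the lowered minimum falsifies $t$ and attains the original minimum. This gives (iii). $\square$

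**Proof of Theorem 4.1.** We first modify $\Psi$ so that each clause can be the only false one. We then lay it out in the plane in such a way that any error on a wire can switch off all the clauses. Finally we substitute the gadgets of Lemma 5.2.

(a) *Making the clauses critical.* Let $C_1,\dots,C_M$ be the clauses of $\Psi$. We may assume that each is on distinct variables. Since $Y\neq\emptyset$ and $0\notin Y$, no clause is empty and $M\ge1$. Introduce variables $L_0,\dots,L_M$, with $L_{M+1}=L_0$, and $N_0,\dots,N_{M+1}$. Let $\Psi'$ consist of the clauses
$$C_j\vee L_j\qquad(1\le j\le M), \tag{6}$$
$$\neg\ell\vee L_j\vee\neg L_{j+1}\qquad(1\le j\le M,\ \ell\in C_j), \tag{7}$$
$$L_0\vee\neg L_1, \tag{8}$$
$$N_0,\qquad \neg N_j\vee\neg L_j\vee N_{j+1}\quad(0\le j\le M),\qquad \neg N_{M+1}. \tag{9}$$

The clauses (9) can be satisfied exactly when some $L_j$ is $0$. By (6)–(8), $L_j=0$ implies $L_{j+1}=0$. Hence a satisfying assignment of $\Psi'$ has all $L_j=0$ and satisfies $\Psi$. Conversely, every satisfying assignment of $\Psi$ extends to one of $\Psi'$.

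For each clause $C$ of $\Psi'$ we choose an assignment $\sigma_C$ under which $C$ is the only false clause.

* For (6), let $L_j$ be the only false $L$-variable, make all literals of $C_j$ false, and satisfy (9).
* For (7), do the same, but with $\ell$ the only true literal of $C_j$.
* For (8), let $L_0$ be the only false $L$-variable, take $y=0$, and satisfy (9).
* For a clause in (9), make all $L$-variables true and take $y=0$. Let the true $N$-variables form the appropriate initial segment of $N_0,\dots,N_{M+1}$, which may be empty.

In every $\sigma_C$ we have $L_0=1$ or $y=0$.

(b) *A planar system of constraints.* Let $v_1,\dots,v_h$ be the variables of $\Psi'$, so that $h\ge2$. On a horizontal line, place five groups of points, called *taps*, from left to right:

1. for $i=1,\dots,h$, two taps labelled $v_i$, the *end* and then the *start* of $v_i$;
2. for $i=1,\dots,h$, one tap labelled $v_i$;
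3. for each clause of $\Psi'$, consecutive taps labelled by its variables;
4. one tap labelled $L_0$;
5. for $i=1,\dots,d$, one tap labelled $y_i$.

*Wire $i$* is a path made of arcs above the line. It leaves the start of $v_i$, visits the later taps labelled $v_i$ from left to right, and returns from the last of them to the end of $v_i$. Draw the arcs so that two of them cross once if their endpoints interleave and do not cross otherwise, with no triple crossings. Then no wire crosses itself. Because of group 2, any two wires cross.

Mark one further point, a *joint*, on each arc. The joints and crossings cut the wires into *segments*, and distinct taps lie on distinct segments.

Our system has one Boolean variable for each segment. The value *at a tap* is the value of its segment. The system also has variables $r_0,\dots,r_h$, $w$, $w'$, and one variable $b_C$ for each clause $C$ of $\Psi'$. Its *constraints* are the following.

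* (J) For each joint: the two segments meeting there are equal.
* (X) For each crossing, a single constraint: on each of the two wires, the two segments meeting there are equal.
* (R$_i$) For $1\le i\le h$: if the values at the start and the end of $v_i$ are equal, then $r_{i-1}=r_i$.
* (W) If $w=1$, then $r_0\ne r_h$.
* (A$_C$) If $b_C=1$, then the values at the taps of $C$ satisfy $C$.
* (B$_C$) $b_C=1$ or $w=1$.
* (O) If $w'=1$, then $w=1$ or the value at the tap of group 4 is $1$.

The distinguished clauses, which we do not count as constraints, are
$$o_i=w'\vee\neg\hat y_i,$$
where $\hat y_i$ is the value at the $i$th tap of group 5.

Every constraint has at most five variables, and every variable occurs in a constraint. The incidence graph of the system, including the $o_i$, is planar. Above the line it follows the wires. Below the line we draw, from left to right:

* the cycle $r_0,(\mathrm R_1),r_1,\dots,(\mathrm R_h),r_h,(\mathrm W)$ under group 1, with (W) lowest;
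* the vertical paths $(\mathrm A_C),b_C,(\mathrm B_C)$ under group 3;
* the constraint (O) under group 4;
* the variable $w'$, with the clauses $o_i$, under group 5.

The variable $w$ lies below all of these and is joined to (W), to each (B$_C$), and to (O).

(c) *Assignments that violate no constraint.* In such an assignment each wire is constant, by (J) and (X). Hence all $r_i$ are equal, $w=0$, and all $b_C=1$. So the values of the wires satisfy $\Psi'$. Then $L_0=0$, and (O) gives $w'=0$. Thus $\{i:o_i\text{ is false}\}$ belongs to $Y$. Conversely, every member of $Y$ arises in this way.

(d) *Assignments that violate one constraint.* Call an assignment *good* if it satisfies all the $o_i$ and violates exactly one constraint.

**Claim.** *For each constraint, every choice of values for its variables extends to a good assignment.*

First consider assignments with $w=w'=1$ and all $b_C=0$, in which the sequence $r_0,\dots,r_h$ changes value exactly once, between $r_{i-1}$ and $r_i$. Such an assignment is good in either of the following cases.

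* *Type 1.* All wires are constant. Then only (R$_i$) is violated. The index $i$, the value $r_0$ and the values of the wires are arbitrary.
* *Type 2.* Exactly one joint or crossing is violated, and wire $i$ changes value there. Then the start and the end of $v_i$ differ, so (R$_i$) holds. The value $r_0$ and the values at the starts of the wires are arbitrary.

Since a crossing involves two different wires, these two types prove the Claim for (J) and (X).

For (R$_i$) with equal values at the start and the end, use type 1. Let the sequence $r$ change at $i$ or at another index, as required. For (R$_i$) with unequal values, use type 2 at a crossing of wire $i$ with some wire $i'$, letting both wires change value there. The sequence $r$ may then change at $i$ or at $i'$, as required.

In type 1 we may also set $b_C=1$ whenever the wires satisfy $C$, and we may set $w'=0$ whenever $y=0$. We may also make $r$ constant, so that (W) becomes the only violated constraint. This covers all choices that satisfy (A$_C$), and all choices with $w=1$ for (B$_C$), (O) and (W).

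The remaining choices use a third type.

* *Type 3, for a clause $C$.* The wires are constant with values $\sigma_C$, the sequence $r$ is constant with either value, $w=0$, and $w'=L_0$. All $b_{C'}$ with $C'\ne C$ equal $1$, and $b_C$ is arbitrary.

Since $L_0=1$ or $y=0$, all the $o_i$ hold. Exactly one of (A$_C$) and (B$_C$) is violated, so the assignment is good. This covers the unique violating choice for (A$_C$), both choices with $w=0$ for (B$_C$), and the choices with $w=0$ and $r_0=r_h$ for (W).

For (O) with $w=0$, consider the four values of $(L_0,w')$. Type 3 for the clause (8) gives $(0,0)$. Type 3 for the unit clause $N_0$ gives $(1,1)$. It has $y=0$, so resetting $w'$ gives $(1,0)$. For $(0,1)$, let the wires satisfy $\Psi'$, which is possible since $Y\ne\emptyset$. Let $r$ be constant and all $b_C=1$. Then only (O) is violated, and the $o_i$ hold because $w'=1$.

It remains to treat (W) with $w=0$ and $r_0\ne r_h$. Start from type 3 for the unit clause $C=N_0$, with $b_C=1$. The wire of $N_0$ has exactly two taps in group 3. Let it change value at a joint between them, so that it is $1$ at the tap of $C$ and still $0$ at the other. Let $r$ change value at the index of this wire. Now that joint is the only violated constraint. The Claim is proved.

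(e) *The 2-formula.* The formula $F$ contains the variables of the system and the clauses $o_i$. For each constraint, it contains the gadget of Lemma 5.2 for the function that is $1$ exactly when the constraint is violated. For each variable $v$ of the system, it also contains the gadget for $\varphi(v)=v$, which offsets the cost $1-v$ of that variable. All gadgets have their own inner variables.

By (b) and Lemma 5.2(i), $F$ is a planar 2-formula. Only finitely many different gadgets are ever needed, so $F$ is computable in polynomial time.

Let $\tau_0$ be the number of variables of the system plus the sum of the constants $\tau_\varphi$ of all the gadgets. Fix an assignment to the system and a set $D\subseteq\{1,\dots,d\}$. By Lemma 5.2(ii), the minimum cost of an extension in $F-\{o_i:i\in D\}$ is
$$\tau_0+\#\{\text{violated constraints}\}+\#\{i\notin D:\ o_i\text{ is false}\}. \tag{10}$$
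By (c), the value $\tau_0$ is attainable exactly when $D$ contains a member of $Y$. Since $0\notin Y$ and good assignments exist, we get $\tau(F)=\tau_0+1$. This proves (ii).

Finally, let $t$ be a clause of some gadget. By Lemma 5.2(iii), $t$ is false in an optimal inner assignment for some values $b$ of the terminals. By the Claim, $b$ extends to a good assignment. This also holds for the one-terminal gadgets, because every variable occurs in a constraint. Complete all the other gadgets optimally. By (10), the result has cost $\tau_0+1=\tau(F)$, and it falsifies $t$. Hence $\{t\}$ is improving, which proves (i). $\square$

## 6. Concluding remarks

A single pattern, a cycle together with a disjoint planar system of triangles, reproduces the facets of every rational polytope inside the equicut polytope. A classification of the facets with planar support would therefore include a classification of the facets of the travelling salesman polytope, at only polynomial loss in size.

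Planarity cannot be strengthened to bounded treewidth in Theorem 4.5 unless P = NP. On such supports validity can be tested by dynamic programming [13], whereas testing validity for the stable set polytope is co-NP-hard. Nor can the cut inequalities $\Lambda'f\ge0$ be given planar supports, by the description of the cut polytope of a planar graph in [2].

Our equicut inequalities have coefficients of both signs, so they say nothing about the minimum equicut problem in planar graphs with nonnegative weights. We have also considered only graphs of odd order, and we have made no attempt to minimize $p$ in Setting (S).

Theorem 3.6 has the supports predicted by de Souza and Laurent, but for $k=2$ it differs from their chorded-pentagon inequality, whose right-hand side is zero. We leave open whether their two examples extend to a family with right-hand side zero for all $k$.
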